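# On the Role of Width and Depth in the Interactions Graph Neural Networks Can Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Razin, Verbin and Cohen used separation rank to measure the interaction that a graph neural network (GNN) with product aggregation models across a partition of vertices. They bounded it through a count of walks, the *walk index* $\mathrm{WI}$. Their upper and lower bounds can be exponentially far apart, even on a logarithmic scale. We determine the order of the separation rank itself, both as the width $D$ grows and as the depth grows. In the first case it is $\Theta(D^\kappa)$, where $\kappa$ counts disjoint paths in the computation tree. In the second, on every connected graph, it is $\Theta(\mathrm{WI}^{(D-1)r})$, where $r$ is the rank of a block of the adjacency matrix. Thus in deep networks the separation rank is polynomial in the walk index, and a partition with a lower walk index may admit far stronger interaction. To let the graph, width and depth vary together, we introduce the *capped walk index*. For graph prediction over graphs of bounded degree, it gives the logarithm of the separation rank up to a constant factor, for all depths $L\ge2$ and all widths above a constant.

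## 1 Introduction

A *graph neural network* (GNN) combines the features of vertices by passing messages along edges. A basic question about its expressivity is how strongly it can couple one part of the graph to the rest. *Separation rank* (Beylkin and Mohlenkamp, 2002; Cohen and Shashua, 2017) makes this question precise.

Razin et al. (2023) studied it for GNNs with product aggregation. Let $S$ be the separation rank attained by almost all weights of a network with width $D$ and depth $L\ge2$. Their main result (Theorems 2 and 3 there) is

$$\rho\log\Big(1+\frac{D-1}{\rho}\Big)\;\le\;\log S\;\le\;(4\,\mathrm{WI}+1)\log D. \tag{1}$$

Here $\mathrm{WI}$ counts the length $L-1$ walks leaving the boundary of the partition, and $\rho\le\mathrm{WI}$ counts those leaving an "admissible" subset of the boundary. For vertex prediction, only walks ending at the target count, and the $+1$ is dropped. Their proof also yields the stronger inequality $S\ge\binom{\rho+D-1}{D-1}$. To our knowledge, these are the best available bounds.

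They leave two gaps. An admissible subset may miss much of the boundary. More seriously, the left side of (1) never exceeds $D-1$, whereas the right side grows exponentially with depth.

We close the first gap on every graph, by proving $S\ge\binom{\mathrm{WI}+D-1}{D-1}$. For the second, we find the exact order of $S$ in the wide limit and in the deep limit. In the deep limit neither side of (1) has the right order. We then define an index that gives an upper bound on every graph, never worse than (1), and prove a matching lower bound for graphs of bounded degree.

Sections 2 and 3 set up the problem. Section 4 states the results and sketches their proofs, and Section 5 discusses what remains open. The appendices contain related work (A), examples (B) and full proofs (C).

## 2 Preliminaries

### 2.1 Notation

Let $G=(V,E)$ be an undirected graph with a self-loop at every vertex, and let $A$ be its adjacency matrix, so $A_{ii}=1$. We write $\mathcal N(i)$ for the neighbors of $i$, including $i$, and $\mathcal N(I):=\bigcup_{i\in I}\mathcal N(i)$. We assume $\Delta:=\max_i|\mathcal N(i)|\ge2$. The *boundary* of $I\subseteq V$ is $C_I:=\mathcal N(I)\cap\mathcal N(I^c)$. Symmetric difference is denoted by $\triangle$, the indicator of a set $U$ by $\mathbf 1_U$, and $\{1,\dots,n\}$ by $[n]$.

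### 2.2 Separation Rank: Definition and Basic Properties

Let $f$ be a function of $X=(x^{(i)})_{i\in V}$. Its *separation rank* $\mathrm{sep}(f;I)$ is the least $R$ for which $f(X)=\sum_{s=1}^R g_s(X_I)\,\bar g_s(X_{I^c})$.

For a polynomial, this is the rank of the *coefficient matrix*, whose rows are indexed by monomials in $X_I$ and columns by monomials in $X_{I^c}$. We use the following standard consequences.

- Replacing variables by functions of variables on the same side cannot increase the separation rank.
- It bounds the rank of any matrix of evaluations of $f$, even at complex points.
- It is unchanged when $f$ is multiplied by a non-zero polynomial in the variables of one side.
- It is multiplicative over polynomials in disjoint sets of variables.

## 3 Graph Neural Networks

We use the architecture of Razin et al. (2023). Starting from $h^{(0,i)}=x^{(i)}$, it computes

$$h^{(l,i)}=\bigodot_{j\in\mathcal N(i)}W^{(l)}h^{(l-1,j)}\quad(l\in[L]),\qquad f(X)=W^{(o)}\bigodot_{i\in T}h^{(L,i)},$$

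where $\odot$ is the entrywise product and $W^{(o)}$ is a row vector. *Graph prediction* is the case $T=V$, and *vertex prediction* is the case $T=\{t\}$.

Throughout, $L\ge2$, and features and embeddings have dimension $D\ge2$. This also covers a feature dimension $D_x$ larger than the width $D_h$, because features enter only through $W^{(1)}x^{(i)}$. If $D_x<D_h$, our lower bounds hold with $D=D_x$ and our upper bounds with $D=D_h$, as do those of Razin et al.

Let $S(I)$ be the maximum of $\mathrm{sep}(f;I)$ over all weights. Minors of the coefficient matrix are polynomials in the weights, so **the maximum is attained outside a set of Lebesgue measure zero**. One choice of weights therefore suffices for a lower bound.

For $0\le l\le L$, let

$$m_{l,i}:=(A^{L-l}\mathbf 1_T)_i$$

be the number of length $L-l$ walks from $i$ to $T$. It is non-increasing in $l$ because of the self-loops. The walk index is $\mathrm{WI}(I):=\sum_{i\in C_I}m_{1,i}$. Let $f_l$ be the output as a polynomial in the layer $l$ embeddings. By downward induction on $l$, it is homogeneous of degree $m_{l,i}$ in $h^{(l,i)}$.

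## 4 Theoretical Analysis: Separation Rank Across Widths and Depths

### 4.1 Overview and Implications

Three quantities govern our results. The first concerns wide networks and the second deep ones.

**Definition 1.** The level $l$ nodes of the *computation tree* are the length $L-l$ walks ending in $T$. A node *sits at* the first vertex of its walk, and its children are obtained by prepending a step. All level $L$ nodes are merged into one root. We let $\kappa(I)$ be the largest number of node-disjoint paths joining leaves that sit in $I$ to leaves that sit in $I^c$.

**Definition 2.** Let $A_I$ consist of the rows of $A$ indexed by $I$. We set $r(I):=\min\{\operatorname{rank}A_I,\operatorname{rank}A_{I^c}\}$.

The third uses the logarithm of the number of degree $m$ monomials in $D$ variables,

$$w(m):=\log\binom{m+D-1}{D-1}=\sum_{k=1}^{D-1}\log\Big(1+\frac mk\Big).$$

This function is increasing and concave, with $w(0)=0$ and $w(1)=\log D$. It grows almost linearly until $m$ reaches $D$, and logarithmically afterwards.

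**Definition 3.** The *capped walk index* of $I$ is

$$\mathrm{CWI}(I):=\min_{J\subseteq V}\Big\{\sum_{i\in I\triangle J}w(m_{0,i})+\sum_{i\in C_J}\sum_{l=1}^Lw(m_{l,i})\Big\}.$$

The width caps the contribution of each vertex. In addition, vertices may be moved across the partition, at a price, to reach a cheaper boundary.

**Theorem 1 (informally stated).** *For almost all weights, the separation rank satisfies:*

| Regime | Result |
|---|---|
| Any graph, width and depth | $w(\mathrm{WI})\le\log S\le\mathrm{CWI}+\log D$ |
| Any graph, $D\to\infty$ | $S=\Theta(D^{\kappa})$ |
| Any connected graph, $L\to\infty$ | $S=\Theta(\mathrm{WI}^{(D-1)r})$ |
| Graph prediction, connected graphs of bounded degree, $D$ above a constant | $\log S=\Theta(\mathrm{CWI})$ |

When $D\ge\mathrm{WI}^2$, the first row gives $\log S\ge\frac12\mathrm{WI}\log D$. This confirms the walk index characterization for wide networks on every graph, with absolute constants.

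In deep networks that characterization fails. On a fixed connected graph, the walk indices of all non-trivial partitions grow at the same exponential rate. Partitions are then ranked by $r(I)$, which can be large even when a single edge crosses the partition. Appendix B gives two partitions that the walk index ranks in the wrong order.

### 4.2 Formal Presentation

Unless stated otherwise, results apply to both prediction tasks. We start with the upper bound.

**Theorem 2.** *For every graph and every $I\subseteq V$,*

$$\begin{aligned}&\text{(graph prediction)}&&\log S(I)\le\mathrm{CWI}(I)+\log D,\\&\text{(vertex prediction)}&&\log S(I)\le\mathrm{CWI}(I).\end{aligned}$$

*Moreover $\mathrm{CWI}(I)\le4\,\mathrm{WI}(I)\log D$, so these imply the upper bound in (1).*

*Proof sketch (proof in Appendix C.2).* We pass from $f_l$ to $f_{l-1}$ one layer at a time. Each monomial in a boundary embedding is separable in terms of the previous layer, so it is enough to count monomials. Interpolation bounds the cost of moving a vertex. ∎

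The next theorem dispenses with admissible subsets.

**Theorem 3.** *For every graph and every $I\subseteq V$,*

$$S(I)\ge\binom{\mathrm{WI}(I)+D-1}{D-1},\tag{2}$$

$$\log S(I)\ge\Delta^{-4}\sum_{i\in C_I}w(m_{1,i})\ge\frac{\mathrm{CWI}(I)}{\Delta^4L}.\tag{3}$$

*Proof sketch (proof in Appendix C.3).* We give all vertices on one side the same feature. Sorting boundary vertices by the ratio of their neighbor counts on the two sides exposes a large triangular submatrix of the coefficient matrix. ∎

Complete graphs attain equality in (2) (Appendix B). We turn to the two limits.

**Theorem 4.** *Fix $G$, $T$, $I$ and $L$. There is $c>0$ such that for all $D$,*

$$c\,D^{\kappa(I)}\le S(I)\le D^{\kappa(I)}.$$

*Proof sketch (proof in Appendix C.4).* Menger's theorem gives the upper bound. For the lower bound, a constant factor in width lets the network treat each node of the computation tree separately, despite weight sharing. It then computes one inner product along each path. ∎

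Together with Theorems 2 and 3, this gives $\mathrm{WI}\le\kappa\le4\,\mathrm{WI}+1$.

**Theorem 5.** *Fix a connected graph $G$, the set $T$, a set $\emptyset\ne I\subsetneq V$ and $D\ge2$. Let $\lambda$ be the largest eigenvalue of $A$. As $L\to\infty$,*

$$S(I)=\Theta\big(\lambda^{L(D-1)r(I)}\big)=\Theta\big(\mathrm{WI}(I)^{(D-1)r(I)}\big).$$

*Proof sketch (proof in Appendix C.5).* The upper bound counts the exponent vectors that can occur. For the lower bound, we make the output equal to $e^{N\Psi_L}$, where $N=\Theta(\lambda^L)$ and $\Psi_L$ converges to a function whose mixed Hessian has rank at least $R=(D-1)r(I)$. On a complex lattice of spacing about $N^{-1/2}$, the rescaled outputs form a diagonally dominant matrix of size $\Omega(N^R)$. ∎

Our last result matches Theorem 2 uniformly in the size of the graph, the width and the depth.

**Theorem 6.** *There is an absolute constant $c$ such that, for graph prediction with $D\ge\Delta^c$ and every $I\subseteq V$,*

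$$\log S(I)\ge\Delta^{-c}\,\mathrm{CWI}(I).$$

*The same holds for vertex prediction if, in addition, $L\ge8\log_2D$ and every vertex is within distance $L/2$ of $t$.*

*Proof sketch (proof in Appendix C.6).* By max-flow min-cut duality, a capped walk index much larger than the middle term of (3) yields many small trees, with little overlap, that contain many vertices from both sides. The network circulates features around these trees, pairing vertices of $I$ with vertices of $I^c$. Later layers raise the inner product of each pair to a high power. ∎

## 5 Conclusion

### 5.1 Summary

We found the order of the separation rank of product-aggregation GNNs in the wide and deep limits. The walk index describes wide networks, while the growth exponent of deep networks is set by a rank of the adjacency matrix. For graph prediction at bounded degree, the capped walk index covers both regimes and the transition between them.

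### 5.2 Limitations and Future Work

Theorem 6 needs a width polynomial in $\Delta$, and its exponent $c$ is large and not optimized. For smaller widths, and for vertex prediction at smaller depths, our uniform lower bound (3) loses a factor of $L$. A polynomial loss in $\Delta$ is unavoidable for the capped walk index (Appendix B), and finding an index with absolute constants on all graphs remains open.

Our tight results assume undirected graphs and $D_x\ge D_h$. They concern exact separation rank under product aggregation. We make no claim about approximate rank, other aggregations or trained networks.

## Appendix A: Related Work

**Separation rank of neural networks.** The closest work is Razin et al. (2023). We take from it the model, the walk index, the unrolled computation tree, the reduction to a single weight assignment, inequality (4), and the weights used in Appendix C.3. Levine et al. (2020) showed that the separation rank of self-attention networks changes its growth rate once depth exceeds the logarithm of width. The function $w$ expresses the same effect here. Bounding rank by counting monomials is standard; see also Altschuler and Parrilo (2021) and Wang et al. (2026). Those two works attain the count with generic or freely chosen polynomials, whereas we must attain it within a fixed architecture.

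**Flows in tensor networks.** Cuts bound the ranks of tensor networks from above, and disjoint paths bound them from below (Cui et al., 2015; Levine et al., 2018). Hastings (2016) treats a repeated generic tensor in the limit of large dimension. The upper bound in Theorem 4 is this cut argument. The lower bound has to handle both shared weights and repeated input vectors.

**Mixed Hessians and distributed computation.** The rank of the mixed Hessian is a classical lower bound on algebraic communication (Abelson, 1980; Blanc et al., 2026). Di Giovanni et al. (2023) use the size of its entries to measure mixing in GNNs. Lemma 3 is modeled on almost-orthogonality arguments for non-degenerate phases (Hörmander, 1973). Simulating distributed algorithms by GNNs appears in Loukas (2020), with general update functions. Lemma 5 performs such a simulation with shared linear maps and products alone.

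## Appendix B: Tightness of the Bounds on Canonical Graphs

**Complete graph.** Let $\emptyset\ne I\subsetneq V$. All first layer embeddings equal $a\odot b$, where $a$ depends on $X_I$ and $b$ on $X_{I^c}$. The output is homogeneous of degree $\mathrm{WI}(I)$ in this vector, and each monomial in it is separable. Hence (2) is an equality.

For graph prediction with $|I|=\Delta/2$, this gives $\log S=w(\Delta^L)$, whereas $\mathrm{CWI}\ge\frac\Delta2w(\Delta^{L-1})$. Letting $L\to\infty$ shows that Theorem 6 must lose a factor of at least $\Delta/2$.

**Chain graph.** Consider graph prediction on the chain $1,\dots,2n$ with $n\ge2$. Let $I=[n]$ and $I'=\{n\}$. Since $C_I\subsetneq C_{I'}$, we have $\mathrm{WI}(I)<\mathrm{WI}(I')$ at every depth.

The rows of $A_I$ have their last non-zero entries in distinct columns, so they are independent, and by symmetry so are those of $A_{I^c}$. Thus $r(I)=n$, while $r(I')=1$. Theorem 5 gives $S(I)=\Theta(S(I')^n)$, reversing the order of the walk indices.

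For fixed $D\ge3^c$ we have $w(m_{l,i})=\Theta(L-l+1)$. Theorems 2 and 6 then give, uniformly in $n$ and $L$,

$$\log S(I)=\Theta\big(L\min\{L,n\}\big).$$

The proofs of Razin et al. place this quantity between $\Omega(L)$ and $2^{O(L)}$.

## Appendix C: Deferred Proofs

### C.1 Additional Notation

Vertices $i,j$ are *twins* if $\mathcal N(i)=\mathcal N(j)$. We write $\mathrm{tw}(v)$ for the set of twins of $v$, including $v$. Every neighborhood is a union of such sets.

Layer $l$ *provides* a function $g:V\to\mathbb R$, which may depend on the inputs, if $g(i)=\ell(h^{(l,i)})$ for a linear functional $\ell$ independent of $i$ and of the inputs. Linear combinations of provided functions are provided. If layer $l-1$ provides $g$, one coordinate of layer $l$ can compute $i\mapsto\prod_{j\in\mathcal N(i)}g(j)$.

If $i$ has a neighbor other than itself, then $(A^2)_{ii}\ge2$, and so

$$m_{l+2,i}\le m_{l,i}/2.\tag{4}$$

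### C.2 Proof of Theorem 2

Fix $J\subseteq V$. We have $\mathrm{sep}(f_L;J)\le D$ for graph prediction and $\mathrm{sep}(f_L;J)\le1$ for vertex prediction. We claim that

$$\mathrm{sep}(f_{l-1};J)\le\mathrm{sep}(f_l;J)\prod_{i\in C_J}e^{w(m_{l,i})}.\tag{5}$$

A rank factorization of the coefficient matrix writes $f_l$ as a sum of $\mathrm{sep}(f_l;J)$ products $g\bar g$, each homogeneous of degree $m_{l,i}$ in $h^{(l,i)}$. Expand $g$ and $\bar g$ in monomials of the embeddings indexed by $C_J$. This splits $g\bar g$ into at most $\prod_{i\in C_J}e^{w(m_{l,i})}$ terms. Each term is such a monomial, times a function of the embeddings in $J\setminus C_J$, times a function of those in $J^c\setminus C_J$.

Now express layer $l$ through layer $l-1$. An embedding outside $C_J$ depends only on its own side. An embedding in $C_J$ is an entrywise product of two vectors, one from each side. Every term is therefore separable, which proves (5).

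Next, consider moving a vertex $i$ to the other side. The forms of degree $m_{0,i}$ on $\mathbb R^D$ make up a space of dimension $M=e^{w(m_{0,i})}$. Choose points $p_1,\dots,p_M$ whose evaluations form a basis of its dual, and let $\phi_1,\dots,\phi_M$ be the dual basis. Then

$$f=\sum_{a=1}^M\phi_a(x^{(i)})\,f|_{x^{(i)}=p_a}.$$

Restriction does not increase separation rank, so moving $i$ multiplies it by at most $M$. Iterating (5) and then moving the vertices of $I\triangle J$ proves both bounds.

Finally, take $J=I$ in Definition 3. Concavity gives $w(m)\le m\log D$ for integers $m\ge0$. Monotonicity and (4) give $\sum_{l=1}^Lm_{l,i}\le4m_{1,i}$ for $i\in C_I$. Hence $\mathrm{CWI}(I)\le4\,\mathrm{WI}(I)\log D$. ∎

### C.3 Proof of Theorem 3

Let $W^{(1)}$ be the identity and let the first row of $W^{(2)}$ be all ones. Let the first row of every later matrix, including $W^{(o)}$, be $(1,0,\dots,0)$. Then

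$$f=\prod_{j\in V}\Big(\sum_{d=1}^D\prod_{i\in\mathcal N(j)}x^{(i)}_d\Big)^{m_{1,j}}.$$

Take $I'\subseteq I$ and $J'\subseteq I^c$. Assign a variable vector $a$ to all of $I'$, a variable vector $b$ to all of $J'$, and the all-ones vector elsewhere. Factors with $j\notin\mathcal N(I')\cap\mathcal N(J')$ are non-zero and involve at most one side, so we may discard them. We are left with

$$P=\prod_{n=1}^M\sum_{d=1}^Da_d^{p_n}b_d^{q_n},\qquad M=\sum_{j\in\mathcal N(I')\cap\mathcal N(J')}m_{1,j},$$

where $p_n,q_n\ge1$. We show that $P$ has separation rank at least $\binom{M+D-1}{D-1}$.

Order the factors so that $q_n/p_n$ is non-increasing. Each map $\phi:[M]\to[D]$ contributes the monomial $a^{u(\phi)}b^{v(\phi)}$ to $P$, where

$$u(\phi)_d=\sum_{\phi(n)=d}p_n,\qquad v(\phi)_d=\sum_{\phi(n)=d}q_n.$$

There are $\binom{M+D-1}{D-1}$ non-decreasing maps. Since $p_n,q_n>0$, they have distinct vectors $u$ and distinct vectors $v$.

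Let $\phi$ be non-decreasing, and let $\psi$ be any map with $u(\psi)=u(\phi)$. For each $d$, the sets $\{\phi\le d\}$ and $\{\psi\le d\}$ have the same total $p$. The first is an initial segment, so it holds the largest ratios $q_n/p_n$ and has at least as much total $q$. Thus every prefix sum of $v(\psi)$ is at most the corresponding prefix sum of $v(\phi)$.

Comparison of prefix sums is a partial order. List the non-decreasing maps along a linear extension of it. The submatrix of the coefficient matrix with rows $u(\phi)$ and columns $v(\phi)$ is then triangular with positive diagonal, which proves the claim. Taking $I'=I$ and $J'=I^c$ gives (2).

For (3), repeatedly select a remaining $i\in C_I$ with the largest $m_{1,i}$, and discard the at most $\Delta^4$ vertices within distance four of it. For each selected $i$, choose a crossing edge at $i$ and use its endpoints as singletons $I',J'$, with fresh variables $a,b$. All other vertices get the all-ones vector.

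The chosen edges have disjoint neighborhoods, so $f$ factors over disjoint sets of variables. The factor belonging to $i$ has $M\ge m_{1,i}$. Hence $\log S(I)$ is at least the sum of $w(m_{1,i})$ over selected vertices, which gives the first inequality in (3). The second follows from $J=I$ and $m_{l,i}\le m_{1,i}$ for $l\ge1$. ∎

### C.4 Proof of Theorem 4

**Upper bound.** Expanding all matrix products writes $f$ as a sum, over one index in $[D]$ per internal node of the computation tree, of a product of factors. The root contributes an entry of $W^{(o)}$, an edge at a leaf contributes an entry of $W^{(1)}x^{(i)}$, and any other edge contributes an entry of a weight matrix.

By Menger's theorem, some $\kappa=\kappa(I)$ nodes meet every path between leaves of opposite sides. Replacing leaves by their parents, we may take these nodes to be internal. Once their indices are fixed, the sum factors over the remaining components, each of which involves at most one side. Hence $S(I)\le D^\kappa$.

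**Lower bound.** Fix $\kappa$ disjoint paths and an integer $d$. We assign a vector in $\mathbb R^d$ to every node.

- The two ends of a path $P$ get variable vectors $a_P,b_P$. Other leaves get the all-ones vector.
- An internal node gets the entrywise product of its children's vectors. If it is the highest node of a path, every entry is then replaced by the sum of the entries.

Since the paths are disjoint, each entry at the root equals $\prod_P\langle a_P,b_P\rangle$, which has separation rank $d^\kappa$. We compute this polynomial with width $O(d)$, where the constant depends on $G$ and $L$.

For each level $l<L$ node, sitting at $v$, and each entry $u$ of its vector, we make layer $l$ provide $u\mathbf 1_{\mathrm{tw}(v)}$. At level $0$ we use $u\mathbf 1_{\{v\}}$ instead, stored in a feature coordinate of its own.

For the inductive step, apply Lemma 1 below to the functions holding a given entry of the node's children. They are supported in $\mathcal N(v)$, so the coefficient of $\prod_ay_a$ vanishes outside $\mathrm{tw}(v)$. On $\mathrm{tw}(v)$, it is a fixed positive integer times the product of the children's entries. Rescaling and summing entries are linear operations, so the step is complete.

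The output can be any linear combination of $D$ expressions $\prod_jg(j)^{m_{L-1,j}}$, with each $g$ provided by layer $L-1$. The root has $m_{L-1,j}$ children sitting at $j$, so the same interpolation extracts the products of their entries.

We may thus take $d=\Omega(D)$ for large $D$. Small $D$ are covered by adjusting $c$, since $S(I)\ge1$. ∎

#### C.4.1 Technical Lemma

**Lemma 1.** *Suppose layer $l-1$ provides $g_1,\dots,g_k$. Using $(\Delta+1)^k$ coordinates, layer $l$ can provide, as a function of $i$, every coefficient of*

$$P_i(y)=\prod_{j\in\mathcal N(i)}\sum_{a=1}^ky_ag_a(j).$$

*If all $g_a$ vanish on $\mathcal N(i)\setminus\mathcal N(v)$, and $P_i$ has a non-zero coefficient of total degree $|\mathcal N(v)|$, then $i\in\mathrm{tw}(v)$.*

*Proof.* Use one coordinate to compute $P_i(y)$ for each $y\in\{0,\dots,\Delta\}^k$, and interpolate. For the second claim, $P_i\neq0$ forces $\mathcal N(i)\subseteq\mathcal N(v)$, and $P_i$ is homogeneous of degree $|\mathcal N(i)|$. ∎

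### C.5 Proof of Theorem 5

Write $r=r(I)$. The graph is connected and has self-loops. By the Perron–Frobenius theorem, $\lambda^{-n}A^n\to\pi\pi^\top$ for a positive unit eigenvector $\pi$, and $\lambda\ge2$. In particular $m_{0,i}$ and $\mathrm{WI}(I)$ are $\Theta(\lambda^L)$.

#### C.5.1 Upper Bound

Put $y^{(i)}=W^{(1)}x^{(i)}$. Consider a monomial of $f_1$, and let $k_d\in\mathbb Z^V$ list the exponents of $(h^{(1,j)}_d)_{j\in V}$ in it. In terms of $y$, this is a monomial in which $y^{(i)}_d$ has exponent $(Ak_d)_i$, and $\sum_d(Ak_d)_i=m_{0,i}$.

Let $B\subseteq I$ index a basis of the rows of $A_I$. The exponents on $B$ determine those on all of $I$. So at most $\prod_{i\in B}e^{w(m_{0,i})}=O(\lambda^{L(D-1)|B|})$ monomials in $(y^{(i)})_{i\in I}$ occur, and this bounds $S(I)$. The same argument applies to $I^c$.

#### C.5.2 Lower Bound

For $\xi\in\mathbb R^V$ and parameters $\beta_1=0$, $\beta_2,\dots,\beta_K\ge0$ and $\gamma_1,\dots,\gamma_K\in\mathbb R$, define

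$$z^{(0)}_i=e^{\xi_i},\qquad z^{(l)}_i=\prod_{j\in\mathcal N(i)}\big(z^{(l-1)}_j+\beta_l\big),\qquad F(\xi)=\sum_{l=1}^K\gamma_l\langle\pi,z^{(l)}\rangle.\tag{6}$$

The *mixed Hessian* of a function is its matrix of second derivatives with one variable from each side of the partition. By Lemma 2 below, we can fix $K,\beta,\gamma$ and a point $\xi^*$ at which the mixed Hessian of $F$ has rank at least $r$.

Index coordinates by $0,\dots,D-1$. Given $\xi^1,\dots,\xi^{D-1}\in\mathbb R^V$, use the features $x^{(i)}=(1,e^{\xi^1_i},\dots,e^{\xi^{D-1}_i})$. Put $\gamma_0=\beta_{K+1}=0$, and for $l\le K+1$ let

$$W^{(l)}h=\Big(h_0+\eta\lambda^{l-1}\gamma_{l-1}\sum_{d\ge1}h_d,\;\;h_1+\beta_lh_0,\;\dots,\;h_{D-1}+\beta_lh_0\Big).$$

Later layers use the identity, and $W^{(o)}$ reads coordinate $0$. Writing $g_i=h^{(K+1,i)}_0$, we get $f=\prod_ig_i^{m_{K+1,i}}$ for all $L\ge K+1$.

At $\eta=0$, coordinate $0$ is identically one, and coordinate $d\ge1$ of layer $l\le K$ is $z^{(l)}(\xi^d)$. Let $\dot h^{(l)}\in\mathbb R^V$ be the derivative of coordinate $0$ with respect to $\eta$ at $\eta=0$. Then $\dot h^{(0)}=0$ and

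$$\dot h^{(l)}=A\Big(\dot h^{(l-1)}+\lambda^{l-1}\gamma_{l-1}\sum_{d\ge1}z^{(l-1)}(\xi^d)\Big).$$

Taking inner products with $\pi$ gives

$$\Psi:=\sum_i\pi_i\log g_i=\eta\lambda^{K+1}\sum_{d=1}^{D-1}F(\xi^d)+O(\eta^2).$$

The function $\Psi$ is jointly analytic near $\eta=0$, $\xi^1=\dots=\xi^{D-1}=\xi^*$, so this expansion may be differentiated. Fix a small $\eta\ne0$ such that, at this point, all $g_i$ are positive and the mixed Hessian of $\Psi$ has a non-singular submatrix of size $R=(D-1)r$. Freeze all variables not involved in that submatrix.

Let $N=\lambda^{L-K-1}\langle\pi,\mathbf 1_T\rangle$, so that $m_{K+1,i}/N\to\pi_i$. Then $f=e^{N\Psi_L}$, where

$$\Psi_L=\sum_i\frac{m_{K+1,i}}N\log g_i$$

converges to $\Psi$ uniformly on a complex neighborhood of the point. Lemma 3 gives $S(I)=\Omega(N^R)=\Omega(\lambda^{L(D-1)r})$. ∎

#### C.5.3 Technical Lemmas

**Lemma 2.** *For some $K,\beta,\gamma$ and $\xi^*$, the mixed Hessian of the function $F$ in (6) has rank at least $r$ at $\xi^*$.*

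*Proof.* Choose $K,\beta,\gamma,\xi^*$ so that the mixed Hessian $H$ has the largest possible rank $k$, and suppose $k<r$.

The Jacobian of $\xi\mapsto\log z^{(K)}$ is $(A\Lambda_K)\cdots(A\Lambda_2)A$, where the $\Lambda_l$ are positive diagonal matrices. Each $A\Lambda_l$ is a bijection of the column space of $A$. Indeed, if $u=Aa$ and $A\Lambda_lu=0$, then $u^\top\Lambda_lu=a^\top A\Lambda_lu=0$, so $u=0$. The Jacobian therefore has the same kernel and range as $A$.

If $i,j$ are not twins, it follows that $\log z^{(K)}_i-\log z^{(K)}_j$ has a nowhere vanishing gradient. After a small perturbation of $\xi^*$, which cannot lower the rank, we may assume that $z^{(K)}_i\ne z^{(K)}_j$ at $\xi^*$ for all such pairs. For twins, $z_i^{(K)}$ and $z_j^{(K)}$ are the same function.

The left kernel of $H$ has dimension $|I|-k>|I|-\operatorname{rank}A_I$. So it contains a vector $v$ with $Av\ne0$, where $v$ is extended by zeros to $V$. Likewise, the right kernel contains a vector $v'$, supported on $I^c$, with $Av'\ne0$. Hence $\partial_vz^{(K)}\ne0$ and $\partial_{v'}z^{(K)}\ne0$ at $\xi^*$.

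For $b>0$ let $u=\log(z^{(K)}+b)$, entrywise. At $\xi^*$,

$$\langle\pi,\partial_vu\rangle=\sum_i\frac{\pi_i\,\partial_vz^{(K)}_i}{z^{(K)}_i+b}.$$

This is a non-zero rational function of $b$, because only twins share a pole and their numerators have the same sign. The same holds for $v'$. Fix $b>0$ at which both are non-zero.

Extend the recursion by $\beta_{K+1}=b$ and $\beta_l=0$ for $l>K+1$. Then $z^{(K+n)}=\exp(A^nu)$ for $n\ge1$, and

$$\partial_v\partial_{v'}z^{(K+n)}_i=z^{(K+n)}_i\Big[(A^n\partial_vu)_i(A^n\partial_{v'}u)_i+(A^n\partial_v\partial_{v'}u)_i\Big].$$

Divided by $\lambda^{2n}$, the bracket tends to $\pi_i^2\langle\pi,\partial_vu\rangle\langle\pi,\partial_{v'}u\rangle$. This limit is non-zero and has the same sign for all $i$. So for large $n$, the mixed Hessian $H'$ of $\langle\pi,z^{(K+n)}\rangle$ satisfies $v^\top H'v'\ne0$.

Choose bases in which $H$ is a $k\times k$ identity block padded with zeros, and in which $v,v'$ are the $(k+1)$-th basis vectors. The leading minor of $H+\varepsilon H'$ of size $k+1$ equals $\varepsilon\,v^\top H'v'+O(\varepsilon^2)$, which is non-zero for small $\varepsilon\ne0$. But $F+\varepsilon\langle\pi,z^{(K+n)}\rangle$ also has the form (6), contradicting the maximality of $k$. ∎

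**Lemma 3.** *Let $\Psi_L(x,y)$ be holomorphic functions converging uniformly to $\Psi$ near the origin of $\mathbb C^R\times\mathbb C^R$, with $\partial_x\partial_y\Psi(0,0)$ invertible. There is $c>0$ such that, for all large $L$ and all $N\ge1$, some matrix of evaluations $\big(e^{N\Psi_L(x_a,y_b)}\big)_{a,b}$ has rank at least $cN^R$.*

*Proof.* Subtracting $\Psi_L(x,0)$ only rescales rows, so assume $\Psi_L(x,0)=0$. By Cauchy's estimates, derivatives converge uniformly on a smaller neighborhood. We can therefore choose $0<\delta'\le\delta$ such that the following hold for all large $L$.

1. For $|y|\le\delta$, the function $Q_y(x)=\operatorname{Re}\Psi_L(x,y)-|x|^2$ has real Hessian at most $-\mathrm{Id}$ on the ball $|x|\le\delta$. This holds because $\partial_x^2\Psi_L=O(|y|)$.
2. For $|x|\le\delta'$, there is $y(x)$ with $|y(x)|\le\delta$ and $\partial_x\Psi_L(x,y(x))=2\bar x$. Indeed, the map $y\mapsto\partial_x\Psi_L(x,y)$ vanishes at $0$, and its derivative is uniformly close to a fixed invertible matrix. By the inverse function theorem, its image contains a fixed ball around $0$.

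By the second property, $x$ is a critical point of $Q_{y(x)}$. By the first,

$$Q_{y(x)}(x')\le Q_{y(x)}(x)-\tfrac12|x-x'|^2\qquad(|x|,|x'|\le\delta').$$

Fix $C$ with $\sum_{0\ne n\in\mathbb Z^{2R}}e^{-C^2|n|^2/2}<1$. Identify $\mathbb C^R$ with $\mathbb R^{2R}$, and let $x,x'$ range over the points of $(C/\sqrt N)\,\mathbb Z^{2R}$ of norm at most $\delta'$. There are at least $cN^R$ such points.

In the matrix $\big(e^{N\Psi_L(x',y(x))}\big)_{x',x}$, multiply row $x'$ by $e^{-N|x'|^2}$ and column $x$ by $e^{-NQ_{y(x)}(x)}$. Diagonal entries now have modulus one, and entry $(x',x)$ has modulus at most $e^{-N|x-x'|^2/2}$. The matrix is strictly diagonally dominant, hence non-singular. ∎

### C.6 Proof of Theorem 6

We write $a\lesssim b$ if $a\le\Delta^Cb$ for an absolute constant $C$. Since $\Delta\ge2$, this absorbs absolute constant factors.

A *marked family* is a collection of trees in $G$, with every vertex in at most $\Delta$ of them, together with pairwise disjoint sets of *marked* vertices, one inside each tree. Each of these sets is non-empty and has equally many vertices in $I$ and in $I^c$. Lemma 4 below produces marked families, and Lemma 5 turns them into lower bounds.

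#### C.6.1 Graph Prediction

Define

$$w_i:=w(m_{0,i}),\qquad s_i:=\frac{\max\{0,\log_\Delta(m_{0,i}/D)\}}{24\Delta^2}.$$

Since $T=V$, we have $m_{l,i}\le\Delta m_{l+1,i}$. For adjacent $i,j$ this gives $m_{0,i}\le\Delta m_{1,i}\le\Delta m_{0,j}$. Hence $|s_i-s_j|\le1$ and, by concavity, $w_i\le\Delta w_j$.

The standard bounds $(n/k)^k\le\binom nk\le(en/k)^k$ give

$$w(m)\le D\log(2em/D)\quad(m\ge D),\qquad w(m)=\Theta\big(m\log(2eD/m)\big)\quad(1\le m\le D).$$

The first shows that $w_i\lesssim Ds_i$ when $s_i\ge1$. Also, if $i$ has a neighbor other than itself, then

$$\sum_{l=1}^Lw(m_{l,i})\lesssim(1+s_i)w_i.\tag{7}$$

Indeed, by (4) the number of terms with $m_{l,i}>D$ is $\lesssim1+s_i$. By (4) and the second estimate, the other terms sum to at most a constant times the largest of them.

**Step 1: a cut at each scale.** For $\sigma\in\{1,2,4,\dots\}$, let $U_\sigma=\{i:\sigma\le s_i<4\sigma\}$. Apply Lemma 4 to $U_\sigma$ and $\sigma$. It gives a set $J_\sigma$ and a marked family with $\mu_\sigma$ marked vertices. Put

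$$\mathcal X=\sum_{i\in C_I}w_i,\qquad\mathcal Y=\sum_\sigma D\sigma\mu_\sigma,\qquad Z=\bigcup_\sigma\big((I\cap U_\sigma)\triangle J_\sigma\big).$$

Since $w_i\lesssim D\sigma$ on $U_\sigma$, Lemma 4 gives $\sum_{i\in Z}w_i\lesssim\mathcal Y$.

**Step 2: combining the cuts.** We show $\mathrm{CWI}(I)\lesssim\mathcal X+\mathcal Y$ by random threshold rounding. Draw $\tau$ uniformly from $[1,2)$, and say that $i$ has scale $\sigma$ if $\tau\sigma\le s_i<2\tau\sigma$. Such a vertex lies in $U_\sigma$, and we put it in $J$ exactly when it is in $J_\sigma$. A vertex with $s_i<\tau$ has no scale, and we put it in $J$ exactly when it is in $I$.

Then $I\triangle J\subseteq Z$, so the first sum in Definition 3 is $\lesssim\mathcal Y$. By (7), each edge $\{i,j\}$ crossing $J$ adds $\lesssim(1+s_i)w_i$ to the second sum, where $i$ is either endpoint. There are three kinds of crossing edges.

- *Neither endpoint has a scale.* The edge crosses $I$, and $s_i<2$. These edges contribute $\lesssim\mathcal X$.
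- *Both endpoints have scale $\sigma$.* The edge crosses $J_\sigma$ inside $U_\sigma$ and costs $\lesssim D\sigma^2$. By Lemma 4, these edges contribute $\lesssim\mathcal Y$ over all scales.
- *Some $\sigma$ satisfies $s_i<\tau\sigma\le s_j$.* Then $\sigma\le s_j<3\sigma$, which leaves at most two values of $\sigma$. For each, the event has probability at most $1/\sigma$. So a given edge is of this kind with probability $O(1/(1+s_j))$.

Any edge crossing $J$ has an endpoint in $Z\cup C_I$, and this set does not depend on $\tau$. The third kind therefore contributes $\lesssim\mathcal X+\mathcal Y$ in expectation. Some value of $\tau$ gives the claimed bound.

**Step 3: realizing both terms.** Since $w_i\le\Delta w(m_{1,i})$, inequality (3) gives $\mathcal X\lesssim\log S(I)$.

For $\mathcal Y$, keep the scales with $\log_2\sigma$ even or those with $\log_2\sigma$ odd, whichever carry at least half of $\mathcal Y$. Their sets $U_\sigma$ are disjoint, so their trees form one marked family.

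Let $q$ be a marked vertex in the family for $\sigma$, and let $n_q$ be twice the number of edges in its tree. Then

$$n_q\le6\Delta^2\sigma\le\tfrac14\log_\Delta(m_{0,q}/D)<L,\qquad 2^{-n_q}m_{n_q,q}\ge\Delta^{-2n_q}m_{0,q}\ge\sqrt{Dm_{0,q}}.$$

Apply Lemma 5 with $d=\lfloor D/\Delta^{c_0}\rfloor$, which is at least two if $c\ge c_0+1$. Each marked $q\in I^c$ contributes

$$\log\binom{k_q+d-1}{d-1}\ge(d-1)\log\frac{k_q+1}D\ge\frac{d-1}2\log\frac{m_{0,q}}D\gtrsim D\sigma.$$

Half of the marked vertices lie in $I^c$, so $\mathcal Y\lesssim\log S(I)$. With Step 2, this proves the theorem for graph prediction.

#### C.6.2 Vertex Prediction

Let $\epsilon\le L/2$ be the largest distance from $t$, and set $L'=L-\epsilon$. Let $m'$ and $\mathrm{CWI}'$ refer to graph prediction at depth $L'$. Since $A^\epsilon\mathbf 1_{\{t\}}\ge\mathbf 1_V$, we have $m_{l,i}\ge m'_{l,i}$ for $l\le L'$.

Carry out Steps 1 and 2 with $m'$. The two bounds used in Step 3 hold for both tasks and are monotone in the walk counts. Hence $\mathrm{CWI}'(I)\lesssim\log S(I)$.

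The graph is connected, so $m'_{l,i}\ge2^{L'/2}$ for $0\le l\le L'/2$. As $L'\ge L/2\ge4\log_2D$, for these $l$ we get

$$w(m'_{l,i})\ge(D-1)\log\big(2^{L'/2}/D\big)\gtrsim DL.$$

On the other hand, $w(m_{l,i})\le(D-1)\log(1+\Delta^L)\lesssim DL$ for all $l$. Comparing the cost of each vertex in Definition 3 gives $\mathrm{CWI}(I)\lesssim\mathrm{CWI}'(I)$. ∎

#### C.6.3 Technical Lemmas

**Lemma 4.** *Let $U\subseteq V$, and let $\sigma\ge1$ be an integer. There exist $J\subseteq U$ and a marked family inside $U$, whose trees have at most $3\Delta^2\sigma$ vertices each, such that*

$$|(I\cap U)\triangle J|+\sigma|\partial J|\le3\Delta\mu.$$

*Here $\mu$ is the number of marked vertices, and $\partial J$ is the set of edges between $J$ and $U\setminus J$.*

*Proof.* We work in the subgraph induced by $U$ and partition it into connected *clusters*. A component with fewer than $\sigma$ vertices is one cluster. In any other component, root a spanning tree and repeatedly remove a minimal descendant subtree with at least $\sigma$ vertices. Add the leftover vertices, of which there are fewer than $\sigma$, to the last subtree removed. These clusters have between $\sigma$ and $\Delta\sigma$ vertices.

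Call a cluster *red* if at least half of it lies in $I$, and *blue* otherwise. Let $I'$ be the union of the red clusters.

For a first family, take a spanning tree of each cluster that meets both $I$ and $I^c$. Mark its minority vertices and equally many majority vertices. This marks $\mu_1=2|(I\cap U)\triangle I'|$ vertices.

For a second family, build a flow network. Graph edges have capacity one. Each red cluster gets an auxiliary node, with a unit arc from the source and infinite arcs to the vertices of the cluster. Blue clusters are joined to the sink in the same way.

Let $\nu$ be the value of a maximum flow, and let $J$ be the set of graph vertices on the source side of a minimum cut. Each edge of $\partial J$ contributes one to this cut, and so does each cluster meeting $I'\triangle J$. Hence

$$|I'\triangle J|+\sigma|\partial J|\le\Delta\sigma\nu.$$

An integral maximum flow gives $\nu$ edge-disjoint paths from distinct red clusters to distinct blue clusters. Choose such paths with the least total length. They stay inside their $2\nu$ end clusters, since a path visiting any other cluster could start or end there instead. These clusters span at most $\Delta^2\sigma\nu$ edges. So at least $\nu/2$ of the paths have length at most $2\Delta^2\sigma$.

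For each of these short paths, take a spanning tree of its union with its two end clusters. The tree has at most $2\Delta^2\sigma+2\Delta\sigma\le3\Delta^2\sigma$ vertices. Neither cluster is a whole component, so both have at least $\sigma$ vertices. Mark $\lceil\sigma/2\rceil$ vertices of $I$ in the red one, and as many vertices of $I^c$ in the blue one.

A vertex lies in one cluster and on at most $\Delta-1$ paths. So this is a marked family, with $\mu_2\ge\sigma\nu/2$ marked vertices. The left side of the lemma is at most $\mu_1/2+2\Delta\mu_2$, and the family with more marked vertices satisfies the claim. ∎

**Lemma 5.** *There is an absolute constant $c_0$ for which the following holds. Take a marked family and an integer $1\le d\le D/\Delta^{c_0}$. For each marked $q\in I^c$, let $n_q$ be twice the number of edges in its tree, assume $n_q<L$, and put $k_q=\lfloor2^{-n_q}m_{n_q,q}\rfloor$. Then*

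$$S(I)\ge\prod_q\binom{k_q+d-1}{d-1}.$$

*Proof.* Give each marked vertex $p$ a variable vector $u_p\in\mathbb R^d$. We describe a process that pairs these vectors, implement it in the network, and collect its results in the output.

*The process.* Traverse each tree by a closed walk that uses every edge twice. A *position* $a$ on such a walk lies at a vertex $v_a$, and its cyclic predecessor $a-1$ lies at an adjacent vertex $v_{a-1}\ne v_a$. Every vertex carries at most $\Delta^2$ positions.

Each position has a moving register $\xi_a$ and a stationary register $\zeta_a$, with coordinates $0,\dots,d$. For each marked $p$, choose one position at $p$ on the walk of the tree in which it is marked. Load the *token* $(1,u_p)$ into the moving register there if $p\in I$, and into the stationary register otherwise. All other registers start at zero. One step performs the simultaneous updates

$$\xi_a\leftarrow(1-\zeta_{a,0})\,\xi_{a-1},\qquad\zeta_a\leftarrow(1-\xi_{a-1,0})\,\zeta_a,\qquad o_a\leftarrow\sum_{s=1}^d\xi_{a-1,s}\zeta_{a,s}.\tag{8}$$

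Thus moving tokens advance. When one meets a stationary token, both disappear and their inner product is emitted in $o_a$.

A moving token that survived a full circuit would have visited every position, so no stationary token could remain on its walk. This is impossible, since the two kinds are always equal in number. Hence each marked $q\in I^c$ emits $B_q=\langle u_{p(q)},u_q\rangle$ at vertex $q$, at some step $1\le l_q\le n_q$, and the partners $p(q)\in I$ are distinct.

*Implementation.* Greedily color the positions with at most $\Delta^7$ colors, so that distinct positions of one color lie at distance at least six. Group the positions $a$ into *batches* according to:

- the colors of $a$ and $a-1$;
- the sizes of $\mathcal N(v_a)$, $\mathrm{tw}(v_a)$ and $\mathrm{tw}(v_{a-1})$; and
- whether $v_a$ and $v_{a-1}$ are twins.

There are at most $2\Delta^{17}$ batches. We make each layer $l$ provide the constant function $1$ and, for each batch $b$ and coordinate $s$, the functions

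$$\chi_b=\sum_{a\in b}\mathbf 1_{\mathcal N(v_a)},\qquad\psi_b=\sum_{a\in b}\mathbf 1_{\mathrm{tw}(v_a)},\qquad\sum_{a\in b}\xi_{a,s}\mathbf 1_{\mathrm{tw}(v_a)},\qquad\sum_{a\in b}\zeta_{a,s}\mathbf 1_{\mathrm{tw}(v_a)},$$

with the registers taken after $l$ steps. At layer $0$ we store these functions in the features, using $\{v_a\}$ in place of $\mathrm{tw}(v_a)$ in the last two. The feature of a vertex $p$ then depends on no variable other than $u_p$.

Suppose layer $l-1$ provides them. The constant is maintained by a product of ones, and $\chi_b$ by the identity $\chi_b(i)=1-\prod_{j\in\mathcal N(i)}(1-\psi_b(j))$.

For the rest, fix a batch $b$ and coordinates $s,s'$. Let $\delta\ge2$ be the common size of $\mathcal N(v_a)$ for $a\in b$. Apply Lemma 1 to three functions:

- $g_1=\chi_b$;
- $g_2$, the function holding $\xi_{\cdot,s}$ for all positions whose color is that of the predecessors of $b$, which is a sum of provided functions;
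- $g_3$, the function holding $\zeta_{\cdot,s'}$ for the batch $b$.

Consider the coefficients of $y_1^\delta$, $y_1^{\delta-1}y_2$, $y_1^{\delta-1}y_3$ and $y_1^{\delta-2}y_2y_3$. Each of these monomials contains $y_1$ or $y_3$. So if one of the coefficients is non-zero at $i$, then $i$ is within distance two of some $v_a$ with $a\in b$, and $\mathcal N(i)$ lies in the ball of radius three around $v_a$. By the coloring, only $a$ contributes to $g_1,g_3$ in this ball, and only $a-1$ contributes to $g_2$. These contributions are supported in $\mathcal N(v_a)$, so Lemma 1 gives $i\in\mathrm{tw}(v_a)$.

On $\mathrm{tw}(v_a)$, the four coefficients are positive integer multiples of

$$1,\qquad\xi_{a-1,s},\qquad\zeta_{a,s'},\qquad\xi_{a-1,s}\zeta_{a,s'}.$$

The last multiple is positive because $v_{a-1}\ne v_a$. The multiples depend only on the batch and on whether $l=1$, so they can be divided out. Linear combinations now give $\psi_b$, the updated registers, and the function $o^{(l)}=\sum_ao_a\mathbf 1_{\mathrm{tw}(v_a)}$ emitted at step $l$.

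The updates (8) involve only $O(d)$ pairs $(s,s')$. So for a suitable $c_0$, width $\Delta^{c_0}d$ suffices, with a coordinate to spare.

*Collecting the results.* Use the spare coordinate for $\alpha^{(0)}=1$ and

$$\alpha^{(l)}(i)=\prod_{j\in\mathcal N(i)}\big(\alpha^{(l-1)}(j)+o^{(l-1)}(j)\big),$$

where $o^{(0)}=0$. Let $W^{(o)}$ read this coordinate. The output is a polynomial in the $B_q$ with non-negative coefficients. Put $k'_q=\lfloor2^{-l_q}m_{l_q,q}\rfloor\ge k_q$. We claim that $\prod_qB_q^{k'_q}$ has a positive coefficient.

It suffices to select, for each $q$, a set of $k'_q$ level $l_q$ nodes of the computation tree sitting at $q$, with no selected node below another. Given such a selection, expand the output from the root, taking the summand $B_q$ at selected nodes and the summand $\alpha$ at all other nodes reached.

We select from the top level downward. There are $m_{l,q}$ level $l$ nodes sitting at $q$. At a level $l'>l$, at most $2^{-l'}m_{l',i}$ nodes sitting at any $i$ have been selected. So the number of level $l$ nodes at $q$ that lie below a selected node is at most

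$$\sum_{l'>l}2^{-l'}\sum_i(A^{l'-l})_{qi}\,m_{l',i}=\sum_{l'>l}2^{-l'}m_{l,q}\le2^{-l}m_{l,q}.$$

Since $l\ge1$, at least $2^{-l}m_{l,q}$ nodes remain available. This proves the claim.

Finally, keep only the columns of the coefficient matrix that have degree $k'_q$ in $u_q$ for every marked $q\in I^c$. What remains is the coefficient matrix of a positive multiple of $\prod_q\langle u_{p(q)},u_q\rangle^{k'_q}$. By the multinomial theorem, it is diagonal up to zero rows, and its rank is

$$\prod_q\binom{k'_q+d-1}{d-1}\ge\prod_q\binom{k_q+d-1}{d-1}.\qquad∎$$
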